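\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Top}{\mathsf{Top}}

\title{Sponsored Search with Private Allowances:\\ Near-Optimal Welfare via Truthfulness in Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sponsored Search with Private Allowances}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Advertising auctions serve both bidders who maximize profit and bidders who maximize value. The allowance model of Xu, Peng, Xu and Yang covers both behaviors by letting each bidder disregard her payment up to an allowance. They approximate the optimal social welfare within $1+\epsilon$ when allowances are public, and within about $62.86$, by a randomized mechanism, when they are private. We obtain the ratio $1+\epsilon$ for private allowances with a mechanism that is truthful in expectation. It never reads the allowances, and only its payments are random. We also show that ratio $1$ is impossible. We then turn to the stronger requirement of universal truthfulness, which the earlier mechanism meets. With prices that are independent of the allowances, we improve its ratio from $62.86$ to $5+\epsilon$, and we prove a lower bound of $10/9$ for all universally truthful mechanisms. Finally, if a universally truthful mechanism must ignore the allowances in its allocation as well as in its prices, the optimal ratio for $k$ slots is $(1+o(1))\ln k/\ln\ln k$.
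\end{abstract}

\section{Introduction}

In a sponsored search auction, advertisers compete for slots with different click-through rates. The efficient allocation simply sorts them by value per click, but the right prices depend on what they optimize. For quasi-linear bidders, the truthful prices are the VCG prices~\cite{Myerson,AGM}. For value maximizers, who want the best slot they can afford, they are the higher prices of the generalized second price (GSP) auction, up to the treatment of ties~\cite{AMPP,WCN}.

With automated bidding, both kinds of advertisers take part in the same auction, and neither rule is truthful for both. Value maximizers overbid under VCG, and quasi-linear bidders underbid under GSP. Lv et al.~\cite{Lv} study a market with exactly these two classes and distinct values. They give a deterministic $2$-approximation whose prices depend on the reported classes. They also prove a lower bound of $5/4$ for deterministic mechanisms that reduce to VCG and to GSP when only one class is present.

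Xu, Peng, Xu and Yang~\cite{XPXY} interpolate between the two classes. Each bidder has an \emph{allowance} $\gamma_i$ and counts only the part of her payment that exceeds it. For public allowances they give a deterministic $(1+\epsilon)$-approximation. For private allowances they look for mechanisms that do not rely on the allowance profile $\gamma$, and obtain a randomized one with ratio $(49+8\sqrt3)(1+\epsilon)\approx 62.86$ \cite[Theorem~2]{XPXY}. They ask whether the remaining gap can be closed. This paper takes up that question.

\subsection{Our Contributions}

The answer depends on two distinctions. First, a randomized mechanism may be \emph{truthful in expectation} over its coins, or \emph{universally truthful}, that is, truthful for every outcome of the coins. Second, it may be \emph{$\gamma$-independent}, so that neither allocation nor payments depend on the allowances, or it may only have \emph{$\gamma$-independent prices}. The mechanism of~\cite{XPXY} is universally truthful. It is called $\gamma$-independent there, but it lets bidders choose slots at posted prices, and this choice depends on the allowance.\footnote{Take click-through rates $1$ and $1/2$, per-click prices $2$ and $0$, and value $3$. The bidder chooses the second slot if her allowance is $0$ and the first if it is $2$.} In our terms it has $\gamma$-independent prices. Our results for private allowances are as follows.

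\begin{itemize}
\item We give a $\gamma$-independent $(1+\epsilon)$-approximation that is truthful in expectation, and show that no mechanism that is truthful in expectation has ratio $1$ (Theorem~\ref{thm:main}). The allocation is deterministic, so the welfare bound holds in every run, and a truthful bidder never pays more than her value. Under this notion of truthfulness, private allowances thus cost no more welfare than public ones.

\item We give a universally truthful $(5+\epsilon)$-approximation with $\gamma$-independent prices (Theorem~\ref{thm:universal}). This improves the ratio $62.86$ under the same requirements that the earlier mechanism meets. We also prove that no universally truthful mechanism, however it uses the allowances, has ratio below $10/9$. Unlike the bound of~\cite{Lv}, this assumes no agreement with VCG or GSP.

\item For mechanisms that are both universally truthful and $\gamma$-independent, the optimal ratio with $k$ slots is $(1+o(1))\ln k/\ln\ln k$ (Theorem~\ref{thm:indep}).
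\end{itemize}

The first result uses a weaker notion of truthfulness than the mechanism of~\cite{XPXY} satisfies. The two lower bounds for universal truthfulness show that this cannot be avoided, either for ratio $1+\epsilon$ or for any constant ratio with $\gamma$-independence.

Several ingredients come from earlier work. We take from~\cite{XPXY} the rounding of bids and the plan of mixing a single-slot auction with discounted prices from a sample. Random payments with a prescribed mean appear in~\cite{APTT}. Bhattacharya et al.~\cite{BCMX} use a random charge, together with infinite disutility for exceeding a budget, to stop bidders from overstating budgets. Our payment lottery is related in spirit, but needs no infinite penalty. Its mean is Myerson's payment~\cite{Myerson}, and its probabilities are the weights of the laddered auction~\cite{AGM}. Letting two random halves of the market price each other is due to Goldberg et al.~\cite{GHKSW}, and splitting welfare into revenue and surplus is standard for posted prices~\cite{FGL}.

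\subsection{Paper Organization}

Section~\ref{sec:pre} fixes the model and notation. Section~\ref{sec:tie} treats truthfulness in expectation. Sections~\ref{sec:universal} and~\ref{sec:indep} treat universal truthfulness, first with $\gamma$-independent prices and then with full $\gamma$-independence. Section~\ref{sec:con} closes with open questions.

\section{Preliminaries}\label{sec:pre}

We use the model of~\cite{XPXY}. There are $k$ slots with click-through rates (CTRs) $\alpha_1\ge\dots\ge\alpha_k\ge0$, and $n\ge k$ bidders. We put $\alpha_j=0$ for $j>k$. Each bidder receives at most one slot, and each slot goes to at most one bidder. Let $x_i$ be the CTR that bidder $i$ receives, with $x_i=0$ if she has no slot, and let $p_i$ be her payment.

\paragraph{Allowance Utility.} Bidder $i$ has a private value $v_i>0$ per click and a private allowance $\gamma_i\in[0,\infty]$. Writing $y^+=\max\{y,0\}$, her utility is
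\begin{equation}\label{eq:utility}
u_i=\begin{cases} v_ix_i-(p_i-\gamma_i)^+ & \text{if } p_i\le v_ix_i,\\ -\infty&\text{otherwise.}\end{cases}
\end{equation}
Allowance $0$ gives a quasi-linear bidder and allowance $\infty$ a value maximizer. A negative payment yields the same utility as payment $0$, so we assume $p_i\ge0$. We often use the identity
\begin{equation}\label{eq:split}
(p-\gamma)^+=p-\min\{p,\gamma\}.
\end{equation}

\begin{definition}
A mechanism is \emph{truthful in expectation} if, whatever the others report, each bidder maximizes her expected utility by reporting $(v_i,\gamma_i)$, and this expected utility is non-negative. A deterministic mechanism with this property is \emph{truthful}. A mechanism is \emph{universally truthful} if it is a distribution over deterministic truthful mechanisms.
\end{definition}

\begin{definition}
A mechanism is \emph{$\gamma$-independent} if its allocation and payments are functions of its coins and the bids (reported values) alone. It has \emph{$\gamma$-independent prices} if each bidder's payment is a function of the coins, the bids and the slot she receives.
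\end{definition}

\paragraph{Social Welfare.} Let $\alg=\sum_iv_ix_i$ be the welfare under truthful reports and $\opt$ the maximum welfare. A mechanism has ratio $c$ if $\E[\alg]\ge\opt/c$ on every instance. For $t,s>0$ let $N(t)=|\{i:v_i\ge t\}|$ and $K(s)=|\{j:\alpha_j\ge s\}|$. Since the sorted assignment is optimal,
\begin{equation}\label{eq:layer}
\begin{aligned}
\alg&=\iint|\{i:v_i\ge t,\ x_i\ge s\}|\,dt\,ds,\\
\opt&=\iint\min\{N(t),K(s)\}\,dt\,ds,
\end{aligned}
\end{equation}
where all double integrals are over $(0,\infty)^2$.

Our lower bounds for universal truthfulness use the usual averaging principle. Suppose that, for some distribution over profiles, every deterministic mechanism in a class has $\E[\alg]\le\E[\opt]/c$. Then no distribution over that class has ratio below $c$.

\paragraph{Rounding.} Given $\epsilon>0$, the \emph{rounded bid} of $b$ is $\bar b=(1+\epsilon)^{\lfloor\log_{1+\epsilon}b\rfloor}$. The \emph{ranking} orders the bidders by decreasing rounded bid, with ties going to the smaller index.

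\section{Truthfulness in Expectation}\label{sec:tie}

This section proves our main result.

\begin{theorem}\label{thm:main}
For private allowances and every $\epsilon>0$, there is a $\gamma$-independent mechanism that is truthful in expectation, has a deterministic allocation, and satisfies $\alg\ge\opt/(1+\epsilon)$. No mechanism that is truthful in expectation has ratio $1$, even if allowances are public.
\end{theorem}

We start with the negative part, which explains why bids are rounded.

\subsection{Lower Bound}

The next lemma extends the argument of \cite[Lemma~2]{XPXY} from deterministic to randomized mechanisms.

\begin{lemma}\label{lem:exact}
With one slot of CTR $1$ and two bidders of public allowance $1$, no mechanism that is truthful in expectation has ratio $1$.
\end{lemma}

\begin{proof}
Suppose there is one. When both bidders bid $1$, one of them, say the first, wins with probability at most $1/2$, so her expected utility is at most $1/2$. Fix the second bid at $1$.

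If the first bidder bids $b>1$, she must win almost surely, and by~\eqref{eq:utility} her payment $p$ is almost surely at most $b$. Hence $c(b):=\E[(p-1)^+]\le b-1$. A bidder with value $2$ does not gain by bidding $b\in(1,2)$, so $c(2)\le c(b)\le b-1$ for all such $b$. Thus $c(2)=0$, and bid $2$ is almost surely charged at most $1$. A bidder with value $1$ therefore gets utility $1$ by bidding $2$, a contradiction. \qed
\end{proof}

\subsection{Near-Optimal Mechanism}

Fix a bidder and the other bids, and let $x(b)$ be her CTR when she bids $b>0$ under some deterministic allocation rule. The \emph{threshold} of a level $z>0$ is
\[
\tau(z)=\inf\{b>0:x(b)\ge z\}.
\]
The GSP price per click is the last threshold $\tau(x(b))$. The VCG price per click is the average of $\tau$ over $(0,x(b)]$. We use a single random term of this average.

\paragraph{Random Threshold Payment.} If $x(b)=0$, charge nothing. Otherwise draw $z$ uniformly from $(0,x(b)]$ and charge $x(b)\,\tau(z)$.

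\medskip
A bidder who overbids may raise her CTR, but the probability that she can afford the price falls by the same factor. This is what makes the rule work for all allowances at once.

\begin{lemma}\label{lem:lottery}
Let $x$ be non-decreasing and right-continuous. Under the random threshold payment, a bidder with any value $v$ and any allowance $\gamma$ maximizes her expected utility by bidding $v$, and she then never pays more than $v\,x(v)$. This remains true if $-\infty$ in~\eqref{eq:utility} is replaced by any non-positive number.
\end{lemma}

\begin{proof}
Monotonicity and right-continuity give
\begin{equation}\label{eq:galois}
\tau(z)\le v\quad\Longleftrightarrow\quad z\le x(v).
\end{equation}
Consider a bid that obtains CTR $y>0$. By~\eqref{eq:galois}, the charge $y\tau(z)$ is at most $vy$ exactly when $z\le x(v)$. In particular, a truthful bidder can always afford it. All other draws give non-positive utility, so the expected utility of the bid is at most
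\begin{align*}
W(y)&:=\frac1y\int_0^{\min\{y,x(v)\}}\Big(vy-\big(y\tau(z)-\gamma\big)^+\Big)\,dz\\
&\phantom{:}=\int_0^{\min\{y,x(v)\}}\Big(v-\big(\tau(z)-\gamma/y\big)^+\Big)\,dz .
\end{align*}
Put $W(0)=0$. The truthful bid has expected utility exactly $W(x(v))$, so it suffices to show that $W(y)\le W(x(v))$ for every attainable $y$. If $x(v)=0$, then $W$ is identically zero. Assume $x(v)>0$.

For $y\ge x(v)$, the range of integration is $(0,x(v)]$ and the last integrand is non-increasing in $y$. Hence $W(y)\le W(x(v))$.

For $0<y\le x(v)$, identity~\eqref{eq:split} and the substitution $z=ry$ give
\[
W(y)=\int_0^y\big(v-\tau(z)\big)\,dz+\int_0^1\min\{y\,\tau(ry),\gamma\}\,dr .
\]
The first integrand is non-negative by~\eqref{eq:galois}. The second is non-negative and non-decreasing in $y$, because $\tau$ is non-negative and non-decreasing. So $W$ is non-decreasing on $[0,x(v)]$, and again $W(y)\le W(x(v))$. \qed
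\end{proof}

By the last sentence of the lemma, truthful bidding stays optimal even if a bidder may decline an unaffordable slot at no cost. Algorithm~\ref{alg:main} applies the lemma to the rule that assigns slots in the order of the ranking.

\begin{algorithm}[tb]
\caption{Random Threshold Auction}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} bids $b_1,\dots,b_n$, CTRs $\alpha_1,\dots,\alpha_k$ and $\epsilon>0$.
\STATE Compute the ranking, and let $\sigma(j)$ be its $j$-th bidder.
\STATE Give slot $j$ to $\sigma(j)$ for each $j\in[k]$, and set all payments to $0$.
\FOR{each $j\in[k]$ with $\alpha_j>0$}
\STATE Draw $\ell\in\{j,\dots,k\}$ with probability $(\alpha_\ell-\alpha_{\ell+1})/\alpha_j$.
\IF{$\ell<n$}
\STATE Let $i=\sigma(j)$ and $h=\sigma(\ell+1)$.
\STATE Set $p_i\leftarrow\alpha_j\bar b_h$ if $i<h$, and $p_i\leftarrow\alpha_j(1+\epsilon)\bar b_h$ otherwise.
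\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:main}]
The negative part is Lemma~\ref{lem:exact}. In Algorithm~\ref{alg:main}, a bidder's CTR is a non-decreasing function of her rounded bid. The rounded bid is non-decreasing in the bid and constant on a right neighborhood of every point. So her CTR is non-decreasing and right-continuous in her bid.

Let bidder $i$ hold slot $j$, and let $z\in(\alpha_{\ell+1},\alpha_\ell]$ with $j\le\ell\le k$. She obtains CTR at least $z$ exactly when she is among the first $\ell$ bidders of the ranking. If $\ell=n$, this always holds and $\tau(z)=0$. Otherwise she must precede the $\ell$-th of the other bidders, who is $h=\sigma(\ell+1)$. Then $\tau(z)=\bar b_h$ if $i<h$, and $\tau(z)=(1+\epsilon)\bar b_h$ if $i>h$. The algorithm therefore charges the random threshold payment. Reported allowances have no effect, so Lemma~\ref{lem:lottery} gives truthfulness in expectation.

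The allocation is optimal for the rounded values, and $v_i/(1+\epsilon)<\bar v_i\le v_i$. Hence $\alg\ge\sum_i\bar v_ix_i\ge\opt/(1+\epsilon)$. \qed
\end{proof}

\begin{remark}
Lemma~\ref{lem:lottery} does not use the slot structure. Take any set of feasible vectors $(x_1,\dots,x_n)\ge0$ and any deterministic monotone allocation rule with welfare ratio $c$. Running the rule on rounded bids with random threshold payments gives ratio $(1+\epsilon)c$ and truthfulness in expectation for private allowances.
\end{remark}

\section{Universal Truthfulness}\label{sec:universal}

This section asks for truthfulness under every outcome of the coins.

\begin{theorem}\label{thm:universal}
For private allowances and every $\epsilon>0$, there is a universally truthful mechanism with $\gamma$-independent prices and ratio $5+\epsilon$. No universally truthful mechanism has ratio below $10/9$, even if its prices depend on the allowances.
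\end{theorem}

We first prove the lower bound and then build the two parts of the mechanism.

\subsection{Lower Bound}

\begin{lemma}\label{lem:tenninths}
For every $c<10/9$, there are $n$, $k$ and CTRs for which no universally truthful mechanism has ratio $c$.
\end{lemma}

\begin{proof}
Fix a rational $\delta\in(0,1/4)$, and let $k=n$ be such that $\delta n$ is an integer. The first $\delta n$ slots have CTR $1$ and the others have CTR $1/2$. Define the \emph{score} of bidder $i$ as $v_ix_i-2\cdot\mathbf 1[x_i=1]$, so that $\alg$ is at most $2\delta n$ plus the sum of the scores. Each bidder independently has one of three types:
\begin{center}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{cccccc}
\toprule
&&&\multicolumn{3}{c}{score at CTR}\\
type&$(v,\gamma)$&probability&$1$&$1/2$&$0$\\
\midrule
A&$(6-2\delta,0)$&$\delta$&$4-2\delta$&$3-\delta$&$0$\\
B&$(3,3)$&$2\delta$&$1$&$3/2$&$0$\\
C&$(2\delta,0)$&$1-3\delta$&$2\delta-2$&$\delta$&$0$\\
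\bottomrule
\end{tabular}
\end{center}

Fix a deterministic truthful mechanism, a bidder and the types of the others. We claim that her three types cannot all attain their highest score. If they did, A would get CTR $1$, while B and C would get CTR $1/2$. Type C pays at most $\delta$. Since A does not gain by reporting C, her payment $P$ satisfies $6-2\delta-P\ge(3-\delta)-\delta$, so $P\le3$. Then B raises her utility from $3/2$ to $3$ by reporting A. This proves the claim.

A type that misses its highest score lowers the expected score by at least $\delta(1-\delta)$, $\delta$ and $(1-3\delta)\delta$ for A, B and C respectively. The last number is the smallest. So each bidder's expected score is at most
\[
\big[\delta(4-2\delta)+3\delta+(1-3\delta)\delta\big]-(1-3\delta)\delta\le7\delta,
\]
and $\E[\alg]\le9\delta n$. On the other hand, the law of large numbers gives
\[
\lim_{n\to\infty}\E[\opt]/n=\delta(6-2\delta)+3\delta+(1-3\delta)\delta=(10-5\delta)\delta .
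\]
Take $\delta$ small, then $n$ large, and apply the averaging principle. \qed
\end{proof}

\subsection{Threshold Auction}

For a set $S$ of bidders and a set $T$ of slots, define the deterministic auction $\Top(S,T)$ as follows. The winners are the first $\min\{|S|,|T|\}$ members of $S$ in the ranking. They receive the slots of $T$ in the order of their \emph{indices}, not of their bids. Each winner pays, per click, the infimum of the bids with which she wins.

\begin{lemma}\label{lem:top}
$\Top(S,T)$ is truthful and $\gamma$-independent. The welfare of $\Top([n],\{1\})$ is at least $v_{\max}\alpha_1/(1+\epsilon)$, where $v_{\max}=\max_iv_i$.
\end{lemma}

\begin{proof}
Fix the other bids. All winning bids of a bidder lead to the same set of winners, and so to the same slot. Her CTR is thus non-decreasing and right-continuous, with at most one positive value. For such a function the random threshold payment does not depend on the draw, and it equals the payment above. Lemma~\ref{lem:lottery} gives truthfulness. In the single-slot case, the winner has the largest rounded value. \qed
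\end{proof}

\subsection{Large Market Auction}

We begin with a lemma on posted prices. A bidder with a large allowance may choose a slot that leaves her no surplus $v_ix_i-p_i$, which obstructs the usual quasi-linear argument. We avoid this by charging each unsold slot to a bidder who ends up below it.

\begin{lemma}\label{lem:posted}
Let slots with CTRs $\beta_1\ge\dots\ge\beta_m\ge0$ have per-click prices $q_1\ge\dots\ge q_m\ge0$. Bidders with arbitrary allowances arrive in any order, and each makes a utility-maximizing choice among the unsold slots and the option of buying nothing. Let $a_j$ be the $j$-th highest value, or $0$ if there are fewer than $j$ bidders. Then the welfare is at least
\[
\sum_{j=1}^m\beta_j\min\{q_j,(a_j-q_j)^+\}.
\]
\end{lemma}

\begin{proof}
Let $J$ be the set of slots $j$ that remain unsold and have $a_j>q_j$. Going through $J$ in increasing order, we match each $j\in J$ to a different bidder who is among the $j$ highest by value and holds no slot in $[j]$. This is possible. If $j$ is the $h$-th element of $J$, then at most $j-h$ slots of $[j]$ are sold. So at least $h$ bidders qualify, and only $h-1$ bidders have been matched so far.

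Let $i$ be matched to $j$. She holds a later slot or none, so $p_i\le q_j\beta_j$. Slot $j$ was available when she arrived, and she could afford it since $v_i\ge a_j>q_j$. Her choice and~\eqref{eq:split} give
\[
v_ix_i-p_i+\min\{p_i,\gamma_i\}\ \ge\ (v_i-q_j)\beta_j+\min\{q_j\beta_j,\gamma_i\}.
\]
As $p_i\le q_j\beta_j$, her surplus $v_ix_i-p_i$ is at least $(a_j-q_j)\beta_j$.

The welfare is the sum of all payments and all surpluses, and every surplus is non-negative. A sold slot $j$ contributes the payment $q_j\beta_j$. A slot $j\in J$ contributes the surplus of its matched bidder. For every other slot, the term in the claimed sum is zero. \qed
\end{proof}

Algorithm~\ref{alg:cross} splits both the bidders and the slots in two, and prices each half from the bids in the other half. Unlike in~\cite{XPXY}, no bidder is discarded.

\begin{algorithm}[tb]
\caption{Cross-Pricing Auction}\label{alg:cross}
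\begin{algorithmic}[1]
\STATE {\bfseries Input:} bids $b_1,\dots,b_n$ and CTRs $\alpha_1,\dots,\alpha_k$.
\STATE Put each bidder into $S_1$ or $S_2$ by an independent fair coin.
\STATE Let $a_j$ and $z_j$ be the $j$-th highest bids in $S_1$ and in $S_2$ ($0$ if there is none).
\STATE Reserve each odd slot $2j-1$ for $S_1$, at the per-click price $\frac23z_j$.
\STATE Reserve each even slot $2j$ for $S_2$, at the per-click price $\frac23a_j$.
\STATE In the order of their indices, let the bidders choose a utility-maximizing option among the unsold slots reserved for their set and buying nothing.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cross}
Algorithm~\ref{alg:cross} is universally truthful, has $\gamma$-independent prices, and satisfies $\E[\alg]\ge(\opt-v_{\max}\alpha_1)/4$.
\end{lemma}

In a large market, where $v_{\max}\alpha_1<\opt/\rho$ for some $\rho>1$, this gives ratio $4/(1-1/\rho)$ in place of the $48/(1-1/\rho)$ of \cite[Theorem~4]{XPXY}.

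\begin{proof}
Prices are computed from the bids alone. For a fixed partition, a bidder's report affects only the other set and the later bidders of her own set. It changes neither her prices nor the slots available to her, so the mechanism is universally truthful.

Let $g(a,z)=\min\{\frac23z,(a-\frac23z)^+\}$. Applying Lemma~\ref{lem:posted} to each half gives
\[
\alg\ge\sum_{j\ge1}\big(\alpha_{2j-1}\,g(a_j,z_j)+\alpha_{2j}\,g(z_j,a_j)\big).
\]
We claim that $g(a,z)+g(z,a)\ge\frac23\min\{a,z\}$. Assume $a\ge z$. If $a\ge\frac43z$, then $g(a,z)=\frac23z$. Otherwise $g(a,z)=a-\frac23z$ and $g(z,a)=z-\frac23a$, and their sum is $(a+z)/3\ge\frac23z$.

The pairs $(a_j,z_j)$ and $(z_j,a_j)$ have the same distribution. By the claim, both $g(a_j,z_j)$ and $g(z_j,a_j)$ have expectation at least $\frac13\E[\min\{a_j,z_j\}]$.

Order the bidders by decreasing value, with ties fixed in advance. Let $X_r$ count the members of $S_1$ among the first $r$ bidders, and let $Y_r=\min\{X_r,r-X_r\}$. For $t>0$, we have $\min\{a_j,z_j\}\ge t$ exactly when $j\le Y_{N(t)}$. Therefore
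\begin{equation}\label{eq:cross}
\begin{aligned}
\E[\alg]&\ge\frac13\,\E\Big[\sum_{j\ge1}(\alpha_{2j-1}+\alpha_{2j})\min\{a_j,z_j\}\Big]\\
&=\frac13\iint\E\big[\min\{K(s),2Y_{N(t)}\}\big]\,dt\,ds .
\end{aligned}
\end{equation}

The sequence $Y_r$ grows by one when the next bidder joins the strictly smaller side, and otherwise stays the same. So $\E[Y_{r+1}-Y_r]=\frac12\Pr[X_r\ne r/2]$. This equals $1/2$ for odd $r$ and is at least $1/4$ for even $r\ge2$. Since $Y_1=0$, it follows that $\E[Y_r]\ge\frac38(r-1)^+$.

Let $m=\min\{N(t),K(s)\}$. Then $K(s)\ge m\ge2Y_m$ and $Y_{N(t)}\ge Y_m$. The integrand in~\eqref{eq:cross} is thus at least $2\E[Y_m]\ge\frac34(m-1)^+$. Finally, $m\ge1$ exactly on the rectangle $(0,v_{\max}]\times(0,\alpha_1]$, so~\eqref{eq:layer} gives $\iint(m-1)^+\,dt\,ds=\opt-v_{\max}\alpha_1$. \qed
\end{proof}

\paragraph{Final Mechanism.} With probability $1/5$, run $\Top([n],\{1\})$ with rounding parameter $\epsilon/5$. With probability $4/5$, run Algorithm~\ref{alg:cross}.

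\begin{proof}[of Theorem~\ref{thm:universal}]
The lower bound is Lemma~\ref{lem:tenninths}. By Lemmas~\ref{lem:top} and~\ref{lem:cross}, the final mechanism is universally truthful and has $\gamma$-independent prices. The same lemmas give
\[
\E[\alg]\ge\frac15\cdot\frac{v_{\max}\alpha_1}{1+\epsilon/5}+\frac45\cdot\frac{\opt-v_{\max}\alpha_1}{4}\ge\frac{\opt}{5+\epsilon},
\]
as claimed. \qed
\end{proof}

\section{Universally Truthful $\gamma$-Independent Auctions}\label{sec:indep}

Algorithm~\ref{alg:main} ignores the allowances entirely, and the mechanism of Section~\ref{sec:universal} is universally truthful. This section determines the cost of having both properties.

\begin{theorem}\label{thm:indep}
For private allowances and $k$ slots, the optimal ratio of universally truthful $\gamma$-independent mechanisms, in the worst case over the number of bidders and the CTRs, is $(1+o(1))\ln k/\ln\ln k$ as $k\to\infty$.
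\end{theorem}

\subsection{Lower Bound}

The reason for the loss is that such a mechanism must decide which CTR to offer a bidder without looking at her bid.

\begin{lemma}\label{lem:single}
In a deterministic truthful $\gamma$-independent mechanism, once the other bids are fixed, a bidder's CTR $x(b)$ takes at most one positive value.
\end{lemma}

\begin{proof}
Let $p(b)$ be her payment. Truthfulness for allowance $0$ gives
\begin{equation}\label{eq:ic}
b\,x(b)-p(b)\ge\max\{0,\ b\,x(b')-p(b')\}\qquad\text{for all } b,b'>0 .
\end{equation}
Adding the inequalities for $(b,b')$ and $(b',b)$ shows that $x$ is non-decreasing. They also show that bids with equal CTR have equal payments.

Suppose $x$ takes two positive values. Its range is finite, so we may choose two consecutive ones, $0<y<y'$, with payments $p$ and $p'$. The sets $x^{-1}(y)$ and $x^{-1}(y')$ are intervals with a common endpoint $t$. Applying~\eqref{eq:ic} to bids in $x^{-1}(y')$ that tend to $t$ gives $p'\le p+t(y'-y)$. Pick any $b\in x^{-1}(y)$. Since $p\le by$,
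\[
p'\le vy',\qquad\text{where } v=\frac{y}{y'}\,b+\Big(1-\frac{y}{y'}\Big)t .
\]
Either $v=b=t$ or $b<v<t$, so $x(v)=y$. A bidder with value $v$ and allowance $\infty$ gets utility $vy$ by reporting truthfully, and $vy'$ by bidding in $x^{-1}(y')$. This contradicts truthfulness. \qed
\end{proof}

\begin{lemma}\label{lem:loglower}
Every universally truthful $\gamma$-independent mechanism has ratio at least $(1-o(1))\ln k/\ln\ln k$.
\end{lemma}

\begin{proof}
Let $n=k$ be large, and put
\[
A=\lceil\ln\ln k\rceil,\qquad M=A^2\lceil\ln k\rceil,\qquad H=\lfloor\log_M(k/2)\rfloor .
\]
Then $\sum_{\ell=1}^HM^\ell\le k$ and $H=(1-o(1))\ln k/\ln\ln k$. For each $\ell\in[H]$ there are $M^\ell$ slots of CTR $A^{-\ell}$, and the remaining slots have CTR $0$. Let $w_\ell=(A/M)^\ell$. Each bidder independently has value $w_\ell$ with probability $M^\ell/n$ for $\ell\in[H]$, and value $w_{H+1}$ otherwise.

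The number $n_\ell$ of bidders with value $w_\ell$ has mean $M^\ell$ and variance at most $M^\ell$. Hence $\E[\min\{n_\ell,M^\ell\}]\ge M^\ell-M^{\ell/2}$. Giving these bidders the slots of CTR $A^{-\ell}$ yields $M^{-\ell}$ per filled slot, so
\[
\E[\opt]\ge H\,(1-M^{-1/2}).
\]

Now fix a deterministic truthful $\gamma$-independent mechanism. The welfare of a bidder $i$ who receives CTR $A^{-\ell}$ is at most
\[
A^{-\ell}w_{\ell+1}+A^{-\ell}(v_i-w_{\ell+1})^+ .
\]
Summed over the slots, the first terms are at most $HA/M\le1/A$. For the second term, condition on the other bids. By Lemma~\ref{lem:single}, at most one $\ell$ is possible for bidder $i$, and it does not depend on $v_i$. The expectation of her second term is therefore at most
\[
A^{-\ell}\sum_{h=1}^{\ell}\frac{M^h}{n}\,w_h=\frac1n\sum_{h=1}^{\ell}A^{h-\ell}\le\frac{A}{n(A-1)} .
\]
So $\E[\alg]\le1/A+A/(A-1)=1+o(1)$, and the averaging principle completes the proof. \qed
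\end{proof}

\subsection{Asymptotically Optimal Mechanism}

Let $L=\lceil\log_2(k+1)\rceil$, $D=\lfloor\log_2L\rfloor$ and $\eta=2D(D+1)/L$. We assume that $k$ is large enough for $D>4$ and $\eta<1$. Add dummy slots of CTR $0$ until there are $2^L-1$ slots, and split them into the blocks $T_\ell=\{2^{\ell-1},\dots,2^\ell-1\}$ for $\ell\in[L]$. Most of the time, Algorithm~\ref{alg:block} lets each bidder compete for one random block.

\begin{algorithm}[tb]
\caption{Random Block Auction}\label{alg:block}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} bids $b_1,\dots,b_n$ and CTRs $\alpha_1,\dots,\alpha_k$. Bids are rounded with $\epsilon=1/k$.
\STATE With probability $\eta$: draw $d$ uniformly from $\{0,\dots,D\}$ and run $\Top([n],[2^d])$.
\STATE Otherwise: put each bidder independently and uniformly into one of $S_1,\dots,S_L$, and run $\Top(S_\ell,T_\ell)$ for every $\ell\in[L]$.
\end{algorithmic}
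\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:indep}]
The lower bound is Lemma~\ref{lem:loglower}. By Lemma~\ref{lem:top}, Algorithm~\ref{alg:block} is universally truthful and $\gamma$-independent. For $m\in[k]$, let $Z_m$ be the number of bidders who are among the first $m$ in the ranking and receive a slot in $[m]$. We show that
\begin{equation}\label{eq:Z}
\E[Z_m]\ge\kappa m,\qquad\text{where }\kappa=(1-\eta)(D-4)/L .
\end{equation}
Let $h=\lfloor\log_2m\rfloor$. If $h\le D$, then with probability $\eta/(D+1)$ the first branch runs with $d=h$, and $Z_m=2^h>m/2$. So $\E[Z_m]\ge mD/L\ge\kappa m$.

If $h>D$, condition on the second branch. For $0\le d<D$, the block $T_{h-d}$ lies in $[m]$ and has $2^{h-d-1}>m/2^{d+2}$ slots. Suppose that one of the first $m$ bidders is put into $S_{h-d}$. She loses only if at least $|T_{h-d}|$ others among the first $m$ are put there too. Their expected number is at most $m/L$, so by Markov's inequality she loses with probability at most $2^{d+2}/L$. She thus receives a slot in $[m]$ with probability at least
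\[
\frac1L\sum_{d=0}^{D-1}\Big(1-\frac{2^{d+2}}{L}\Big)\ge\frac{D-4}{L},
\]
where we used $2^D\le L$. This proves~\eqref{eq:Z}.

Apply~\eqref{eq:layer} to the rounded values. At a point $(t,s)$ where the integrand of $\opt$ equals $m\ge1$, the integrand of $\alg$ is at least $Z_m$. Rounding loses a factor of at most $1+1/k$, so $\E[\alg]\ge\kappa\cdot\opt/(1+1/k)$. Since $\eta\to0$ and $D\to\infty$, the ratio is $(1+o(1))L/D=(1+o(1))\ln k/\ln\ln k$. \qed
\end{proof}

\section{Conclusion}\label{sec:con}

For $\gamma$-independent mechanisms, the private allowance problem is settled under both notions of truthfulness. Truthfulness in expectation permits every ratio above $1$, and universal truthfulness costs a factor of $(1+o(1))\ln k/\ln\ln k$.

We have not determined the optimal ratio of universally truthful mechanisms with $\gamma$-independent prices, which lies between $10/9$ and $5$. It would also be interesting to know whether the bound $10/9$ can be attained when prices may depend on the reported allowances.

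\end{document}
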